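# Four Index Dimensions Suffice: Near-Minimax Regret via a Tilted HyperAgent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xu, Han and Luo (2024) bound the Bayesian regret of tabular HyperAgent by $\tilde O(H^2\sqrt{SAK})$, assuming a Dirichlet prior and an index dimension $M$ of order $\log(SAHK)$. We show that exponentially tilting the index distribution improves the rate, removes the prior and makes the dimension constant. With $M=4$, the tilted agent has expected regret $O(\sqrt{H^3SAK}\log K)$, plus a lower-order term, in every tabular MDP. A version with one backup per step needs $O(S+A)$ computation per step, and its lower-order term is nearly linear in $S$. Four is the exact threshold for this agent: with Gaussian perturbations and $M\le3$, every tilt has worst-case regret $\Omega(K^{3/5})$.

## 1 Introduction

A reinforcement learning (RL) agent needs an estimate of its own uncertainty to be data efficient. To be scalable, it must maintain that estimate cheaply. HyperAgent (Li et al., 2024) attaches a random vector in $\mathbb R^M$ to each transition and averages these vectors. The length of the average measures uncertainty, and the index dimension $M$ sets the cost.

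The existing analysis asks this length to be accurate at every state, action and episode. A union bound then makes $M$ grow with the problem size and the number of episodes. Guarantees for ensembles pay a similar logarithm. The regret bound for HyperAgent also needs a Dirichlet prior, and it exceeds the minimax rate by a factor $\sqrt H$. This leads to the question:

> *Can an index of fixed dimension drive near-minimax exploration in every tabular MDP?*

### 1.1 Key Contributions

We show that it can, if the index is tilted toward high values.

- *Statistical efficiency.* With $M=4$, the leading regret term is $O(\sqrt{H^3SAK}\log K)$ in every MDP, and hence under every prior (Theorem 4.2). With $M=5$, the factor $\log K$ improves to $\sqrt{\log K}$.
- *Bounded computation.* Each step takes $O(S+A)$ arithmetic operations, independently of $K$ and $H$.
- *A sharp dimension threshold.* No tilt gives $\tilde O(\sqrt K)$ regret when $M\le3$. Without a tilt, at any fixed noise level, that rate requires $M\ge(1-o(1))\log K/\log\log K$ (Theorem 4.4).

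| Algorithm | Guarantee | Regret, up to logarithms | Dimension or ensemble size | Per-step computation |
|---|---|---|---|---|
| HyperAgent (Li et al., 2024) | Dirichlet prior | $H^2\sqrt{SAK}$ | $O(\log SAHK)$ | $O(S^2A+SAM)$ |
| VIBE (Cassel & Rosenberg, 2026) | Every MDP | $\sqrt{H^3SAK}+H^3S^2A$ | $O(\log SAHK)$ | Full planning for each member |
| **Tilted, full planning** | Every MDP | $\sqrt{H^3SAK}+H^2S^2A$ | **4** | $O(S^2A)$, amortized |
| **Tilted, one backup** | Every MDP | $\sqrt{H^3SAK}+H^2S(A+\sqrt H)$ | **4** | $O(S+A)$ |

*Table 1. There are $S$ states per stage, $A$ actions, $H$ stages and $K$ episodes.*

### 1.2 Related Works

The minimax lower bound is $\Omega(\sqrt{H^3SAK})$ (Domingues et al., 2021). Count-based optimism attains it up to logarithms (Azar et al., 2017), and does so without burn-in (Zhang et al., 2024). Zamir et al. (2026) remove the logarithms from the leading term.

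Near-minimax rates are also known for single-seed randomization (Xiong et al., 2022), for optimistic posterior sampling (Tiapkin et al., 2022) and, in Bayesian regret, for exact posterior sampling (Goo & Hong, 2026). These methods calibrate fresh noise from counts or a posterior. The closest ensemble result is VIBE, whose bound is variance dependent and holds with high probability, but which uses logarithmically many members.

**Ideas we build on.** Tilting toward high values comes from Feel-Good Thompson sampling (Zhang, 2022), and our target value is the risk-seeking value of K-learning (O'Donoghue, 2021). Lee and Oh (2025) proved that a bonus proportional to the exact inverse count is near-minimax without variance estimates. Lobel et al. (2023) estimate inverse counts by squared lengths of averaged random vectors. Zamir et al. (2026) control under-optimism through occupancy weights instead of a union bound. One-step backups into a decreasing table follow Strehl et al. (2006) and Efroni et al. (2019). The variance telescope for a difference of value functions is standard; see, for example, Goo and Hong (2026).

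Our main contribution is to show that these ideas tolerate a four-dimensional uncertainty estimate, although it is often badly wrong, and that they fail with a three-dimensional one. A rounding argument also removes the $S^2$ lower-order term without doubling epochs.

## 2 Reinforcement Learning & Hypermodel

Each episode has $H$ stages and starts from a state drawn from a fixed distribution. A *row* is a triple $x=(h,s,a)$ of stage, state and action. Each visit to $x$ produces an independent pair $(R,s')$ from an unknown law, with $R\in[0,1]$. Write $r_x$ for the mean reward, $P_x$ for the law of $s'$, and
$$T_xV=r_x+P_xV.$$
Let $\pi^\star$ be a deterministic optimal policy, with values $V^\star_h$ and $V^\star_{H+1}=0$. For a fixed MDP, define
$$\operatorname{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^HR_h^k\Big).$$
Averaging over a prior gives the Bayesian regret studied by Li et al. Throughout, $L=\log_2(2K)$.

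### 2.1 Hypermodel

Let $(R_{x,i},s'_{x,i})$ be the $i$th observation at row $x$. The agent draws independent perturbations $z_{x,0},z_{x,1},\ldots\in\mathbb R^M$, one at initialization and one per visit. Their law is either $N(0,I_M/M)$ or uniform on the unit sphere. After $n$ visits, put
$$m_{x,n}=\frac{1}{n+1}\sum_{i=0}^nz_{x,i},\qquad \hat T_{x,n}V=\frac{H+\sum_{i=1}^n\big(R_{x,i}+V(s'_{x,i})\big)}{n+1}.$$
The tabular hypermodel is
$$f(x,\xi)=\mu_x+\sigma m_x^\top\xi,\qquad \xi\sim N(0,I_M).$$
Here $m_x=m_{x,n}$, and $\mu_x=\hat T_{x,n}V$ for a target $V$. These are the closed-form updates of Li et al. with prior weight one and prior mean $H$. Note that $\mathbb E\|m_{x,n}\|^2=1/(n+1)$.

## 3 Algorithm design

Fix a tilt $\tau\ge0$ and put $\kappa=2\tau/\sigma^2$. Reweighting the index law by $e^{\kappa f(x,\xi)}$ gives $N(\kappa\sigma m_x,I_M)$. A tilted index is therefore $g+\kappa\sigma m_x$, where $g\sim N(0,I_M)$. With $b_x=\tau\|m_x\|^2$, define
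$$\tilde q_x=f(x,g+\kappa\sigma m_x)=\mu_x+2b_x+\sigma m_x^\top g,\qquad q_x=\mu_x+b_x.$$
The choice $\tau=0$ is ordinary index sampling. For $\tau>0$, we have $q_x=\kappa^{-1}\log\mathbb E_\xi e^{\kappa f(x,\xi)}$, and the AM–GM inequality gives
$$q_x-\eta\le\tilde q_x\le\mu_x+3b_x+\eta,\qquad \eta=\frac{\sigma^2\|g\|^2}{4\tau}.\tag{1}$$

**Algorithm 1 (Tilted HyperAgent).** Initialize $\mu_x=H$, $m_x=z_{x,0}$ and $V_h\equiv H-h+1$. At the start of episode $k$, draw one index $g_k\sim N(0,I_M)$. At each visited state, play an action maximizing $\tilde q_x$, record the observation, and update the count $n_x$ and the average $m_x$. Maintain $\mu$ and $V$ in one of two ways.

- **Full planning.** After drawing $g_k$, for $h=H,\ldots,1$, set $\mu_x=\hat T_{x,n_x}V_{h+1}$ at all rows of stage $h$. Then set $V_h(s)$ to $\max_a\tilde q_{(h,s,a)}$, clipped to $[0,H-h+1]$.
- **One backup.** On reaching state $s$ at stage $h$, before acting, set $V_h(s)\leftarrow\min\{V_h(s),\max_aq_{(h,s,a)}\}$. After recording the observation at the played row $x$, set $\mu_x\leftarrow\hat T_{x,n_x}V_{h+1}$.

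Full planning is tabular HyperAgent with its state-independent index, plus the tilt and clipping. In the one-backup version, action selection costs $O(AM)$. The backup costs $O(S)$ from stored reward sums and transition counts.

## 4 Theoretical insights and analysis

With constant $M$, the quantity $\|m_{x,n}\|^2$ sometimes falls far below $1/(n+1)$. Our key lemma bounds the expected damage from all such events.

**Lemma 4.1 (Expected shortfall).** *Let $M=4$ and $\tau>0$. Let $Y_1,Y_2,\ldots\in[0,H]$ be i.i.d. with mean $y$ and variance $v$, independent of the perturbations. Then*
$$\mathbb E\max_{0\le n<K}\Big(y-\frac{H+\sum_{i=1}^nY_i}{n+1}-\tau\|m_{x,n}\|^2\Big)^+\le\frac{32Lv}{\tau}.$$

**Understanding the number four.** The following heuristic explains the threshold. Suppose $\|m_{x,n}\|$ is $\varepsilon$ times its usual size. The shortfall is then about $\sqrt{v/n}-\tau\varepsilon^2/n$, whose maximum over $n$ is $v/(4\tau\varepsilon^2)$. For $M\ge3$, a random walk comes this close to the origin during a doubling of time with probability about $\varepsilon^{M-2}$. The product scales as $\varepsilon^{M-4}$, which stays bounded exactly when $M\ge4$.

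The bound in Lemma 4.1 is linear in $v$, and variances along an optimal trajectory sum to at most $H^2$ in expectation. The shortfalls can therefore be added without a union bound over rows.

**Regret bound.** Define
$$\gamma=\begin{cases}8S(A+\sqrt H)\log(6SH)&\text{for one backup},\\ 2S^2A\log(6H)&\text{for full planning}.\end{cases}$$

**Theorem 4.2.** *Run Algorithm 1 with $M=4$, $0<\sigma^2\le H$, $\tau=\sqrt{HK/(SA)}$ and either perturbation law. For every MDP and every $K\ge1$,*
$$\operatorname{Regret}(K)\le70L\sqrt{H^3SAK}+24H^2\gamma L.$$
*The one-backup version uses $O(S+A)$ computation per step.*

**Remark 4.3.** Regret never exceeds $HK$. Together with this cap, the one-backup bound is $\tilde O(\sqrt{H^3SAK})$ whenever $K\ge H^2S/A$, and for all $K$ when $A\ge\sqrt H$. The bound of Li et al. is below $HK$ only if $K\ge H^2SA$. Up to logarithms, Theorem 4.2 thus gains a factor $\sqrt H$ wherever the earlier bound is informative.

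**Dimension threshold.** When $H=S=1$, the two versions coincide and the MDP is a bandit.

**Theorem 4.4.** *Fix $\sigma>0$ and use Gaussian perturbations. There are $c,C,K_0>0$, depending only on $\sigma$, such that the following hold for all $K\ge K_0$ and all $\tau\ge0$.*

*(a) For every $M$, some two-armed bandit has $\operatorname{Regret}(K)\ge cK\,[C(\tau+\log K)]^{-M/2}$.*

*(b) If $M\le3$, some two-armed bandit has $\operatorname{Regret}(K)\ge cK^{3/5}$.*

Setting $\tau=0$ in (a) gives the requirement $M\ge(1-o(1))\log K/\log\log K$ stated in Section 1.1. The next result shows that the exponent in (b) is exact for $M=3$, and that a fifth dimension saves a factor $\sqrt L$.

**Proposition 4.5.** *Use Gaussian perturbations and $M\sigma^2\le4H$.*

*(a) If $M=3$ and $\tau=\max\{H,K^{3/5}\}$, then $\operatorname{Regret}(K)=O(K^{3/5}L)$ for fixed $H,S,A$.*

*(b) If $M=5$ and $\tau=\max\{HL^2,\sqrt{HK/(SAL)}\}$, then*
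$$\operatorname{Regret}(K)=O\big(\sqrt{H^3SAKL}+H^2SAL^3+H^2\gamma L\big).$$

Appendix A proves Lemma 4.1, Appendix B the upper bounds, and Appendix C the lower bounds.

## 5 Conclusion and future directions

Tilting lets a four-dimensional hypermodel explore at the minimax rate, up to a logarithm, with no prior assumption. Our guarantees hold in expectation, use $K$ for tuning, and keep a logarithmic factor that count-based optimism can avoid. The lower bounds concern Algorithm 1 only, since a tabular agent could always build its bonus directly from counts. Whether tilting also reduces the index dimension under function approximation remains open.

## A Proof of Lemma 4.1

Let $W_j$ be the sum of the first $j$ perturbations at a row, so that $m_{x,n}=W_j/j$ with $j=n+1$.

**Step 1: Returns to a small ball.** In $\mathbb R^4$, we have $\mathbb E\|W_N\|^{-2}\le2/N$. For Gaussian perturbations this follows from $\mathbb E[1/\chi_4^2]=1/2$. For spherical ones it is the polydisc slicing theorem of Oleszkiewicz and Pełczyński (2000), in its probabilistic form (see Chasapis et al., 2022): independent uniform unit vectors in $\mathbb R^4$ satisfy $\mathbb E\|\sum_ia_iz_i\|^{-2}\le2$ whenever $\sum_ia_i^2=1$.

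The function $\|w\|^{-2}$ is superharmonic on $\mathbb R^4$, and the steps are rotation invariant. Hence $\|W_j\|^{-2}$ is a nonnegative supermartingale. Ville's inequality gives
$$\mathbb P\big(\exists j\ge N:\|W_j\|^2\le a\big)\le2a/N.\tag{2}$$

**Step 2: Dyadic blocks.** Consider the block $N\le j<2N$, and put
$$U=\max_{0\le n\le2N}\sum_{i=1}^n(y-Y_i)\ge0.$$
Doob's inequality gives $\mathbb EU^2\le8Nv$. Since $y\le H$, the expression inside the positive part in the lemma is at most $U/j-\tau\|W_j\|^2/j^2$. The maximum of its positive part over the block is therefore at most
$$\frac UN\,\mathbf 1\big\{\exists j\in[N,2N):\|W_j\|^2\le2NU/\tau\big\}.\tag{3}$$
The variable $U$ is independent of $W$. By (2), the expectation of (3) is at most $4\mathbb EU^2/(N\tau)\le32v/\tau$. At most $L$ dyadic blocks cover $1\le j\le K$. ∎

## B Regret analysis

We draw the observations and perturbations of every row in advance, and call them its *tape*. The tapes are independent of one another, of the indices and of the initial states.

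Let $V^k$ be the table at the start of episode $k$, after planning if planning is used. Let $x^k_h$ be the row played at stage $h$, and let $\eta_k$ be the value of $\eta$ for $g_k$. In B.1–B.3, $M$ is arbitrary, $\tau\ge H$ and $M\sigma^2\le4H$. In particular, $\mathbb E\eta_k\le H/\tau$.

We use two elementary facts.

**(F1)** If $(G_h)$ is a submartingale with values in $[0,H]$, its conditional variances have expected sum at most $H^2$. This follows by summing $\mathbb E_hG_{h+1}^2\ge G_h^2+\operatorname{Var}_h(G_{h+1})$.

**(F2)** Let $\zeta_i$ be i.i.d. and centered, with variance $v$, and let $\lambda>0$ satisfy $\lambda\zeta_i\le1$. Then
$$Z=\sup_{n\ge0}\Big(\lambda\sum_{i\le n}\zeta_i-\lambda^2nv\Big)\ge0$$
satisfies $\mathbb P(Z>t)\le e^{-t}$. This follows from Ville's inequality and $e^u\le1+u+u^2$ for $u\le1$. In particular, $\mathbb EZ\le1$ and $\mathbb Ee^{Z/2}\le2$.

### B.1 A lower envelope for the targets

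Set $\underline V_{H+1}=0$. For $x=(h,s,\pi_h^\star(s))$, define recursively
$$\phi_x=\max_{0\le n<K}\big(T_x\underline V_{h+1}-\hat T_{x,n}\underline V_{h+1}-\tau\|m_{x,n}\|^2\big)^+,\qquad \underline V_h(s)=T_x\underline V_{h+1}-\phi_x.$$
Then $0\le\underline V_h\le H-h+1$, and $\underline V_h$ depends only on the tapes of stages $h,\ldots,H$. Moreover,
$$\underline V_h(s)\le\hat T_{x,n}\underline V_{h+1}+\tau\|m_{x,n}\|^2\qquad\text{for all }n<K.\tag{4}$$
Let $x_1,\ldots,x_H$ be the rows of an auxiliary episode of $\pi^\star$, independent of the tapes. Put $\Phi=\mathbb E\sum_h\phi_{x_h}$.

**Lemma B.1.** *In both versions,*
$$\sum_{k=1}^K\mathbb E\,(V_1^\star-V_1^k)(s_1^k)\le D:=K(\Phi+H^2/\tau).$$
*If $M=4$, then $\Phi\le32LH^2/\tau$.*

*Proof.* For one backup, we show by induction over time that $V_h\ge\underline V_h$ always holds. It holds initially. Each stored $\mu_x$ equals $\hat T_{x,n_x}$ applied to an earlier table, and this operator is monotone. By (4), the optimal action has $q_x\ge\underline V_h(s)$, so each update preserves the inequality.

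For full planning, (1), (4) and backward induction give $V_h^k\ge\underline V_h-(H-h+1)\eta_k$. Here we use $\hat T(V-c)\ge\hat TV-c$ for $c\ge0$. Clipping preserves the inequality because $\underline V_h\le H-h+1$.

In both versions, then, $V_1^k\ge\underline V_1-H\eta_k$.

Now condition on the tapes. Along the auxiliary episode, $G_h=\sum_{i<h}R_i+\underline V_h(s_h)$ lies in $[0,H]$ and has drift $\phi_{x_h}\ge0$. Summing the drifts gives $\mathbb E(V_1^\star-\underline V_1)(s_1)=\Phi$. Since $s_1^k$ is independent of the tapes, the first claim follows.

Let $v_x$ be the variance of $R+\underline V_{h+1}(s')$ for a fresh observation at $x$, with the tapes held fixed. By (F1), $\mathbb E\sum_hv_{x_h}\le H^2$. Conditionally on $x_h$ and the tapes of later stages, Lemma 4.1 applies to $\phi_{x_h}$. Thus $\mathbb E\phi_{x_h}\le32L\,\mathbb Ev_{x_h}/\tau$, and summing over $h$ proves the second claim. ∎

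### B.2 Concentration along decreasing sequences

Put $\lambda=1/(12H)$. For a function $u$ on states, define
$$e_{x,n}(u)=\sum_{i=1}^n\big(u(s'_{x,i})-P_xu\big),\qquad w_x(u)=\operatorname{Var}_{P_x}(u)+P_x|u|.$$

**Lemma B.2.** *Fix a stage. There is a random variable $\Gamma$ with $\mathbb E\Gamma\le8S(A+\sqrt H)\log(6SH)$ for which the following holds almost surely. For every sequence $u_1\ge\cdots\ge u_K$ in $[-H,H]^S$, there are numbers $Z_x\ge0$, indexed by the rows of that stage, such that $\sum_xZ_x\le\Gamma$ and*
$$e_{x,n}(u_k)\le\lambda n\,w_x(u_k)+Z_x/\lambda\qquad\text{for all }x,n,k.$$
*The same holds for arbitrary sequences, with $\mathbb E\Gamma\le2S^2A\log(6H)$.*

*Proof.* Let $J=\lceil\sqrt H\rceil$ and $\mathcal G=\{\pm j^2:0\le j\le J\}\subset[-2H,2H]$. For nonempty $\mathcal C\subset\mathcal G^S$, define
$$Z_x(\mathcal C)=\max_{u\in\mathcal C}\,\sup_{n\ge0}\big(\lambda e_{x,n}(u)-\lambda^2n\operatorname{Var}_{P_x}(u)\big).$$
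For fixed $\mathcal C$, these variables are independent across rows. By (F2), $\mathbb Ee^{Z_x(\mathcal C)/2}\le2|\mathcal C|$.

A maximal chain in the coordinatewise order on $\mathcal G^S$ lowers one coordinate by one level at each step. It has $2JS+1$ elements, and there are at most $S^{2JS}$ such chains. Let $\Gamma$ be the maximum of $\sum_xZ_x(\mathcal C)$ over them. Then
$$\mathbb E\Gamma\le2\log\mathbb Ee^{\Gamma/2}\le4JS\log S+2SA\log(4JS+2),$$
which is at most the stated bound.

Next we round to the grid. Draw $\omega$ uniformly from $(0,1)$. For consecutive grid points $a<a'$, round $t\in[a,a']$ up if $t-a\ge\omega(a'-a)$, and down otherwise. This map is monotone in $t$ and unbiased. Its variance is at most $|t|$, by symmetry and the identity
$$(t-j^2)\big((j+1)^2-t\big)=t-\big(t-j(j+1)\big)^2.$$
By monotonicity, the rounded functions $\bar u_1,\ldots,\bar u_K$ lie in one maximal chain $\mathcal C_\omega$. Hence
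$$e_{x,n}(\bar u_k)\le\lambda n\operatorname{Var}_{P_x}(\bar u_k)+Z_x(\mathcal C_\omega)/\lambda.$$
Average over $\omega$. The left side becomes $e_{x,n}(u_k)$ by linearity, and
$$\mathbb E_\omega\operatorname{Var}_{P_x}(\bar u_k)\le\mathbb E_\omega P_x(\bar u_k-P_xu_k)^2\le w_x(u_k).$$
So we may take $Z_x=\mathbb E_\omega Z_x(\mathcal C_\omega)$.

For arbitrary sequences, use the single set $\mathcal C=\mathcal G^S$. This gives $\mathbb E\Gamma\le2SA\log\big(2(2J+1)^S\big)\le2S^2A\log(6H)$. ∎

### B.3 Summing the Bellman residuals

Put $X_h^k=V_h^k-V_h^\star$. With $x=x_h^k$, define
$$\delta_h^k=V_h^k(s_h^k)-T_xV_{h+1}^k,\qquad \Delta_h^k=V_h^\star(s_h^k)-T_xV_{h+1}^\star\ge0,$$
$$y_h^k=\delta_h^k-\Delta_h^k=X_h^k(s_h^k)-P_xX_{h+1}^k.$$
Let $\Psi=\mathbb E\sum_{k,h}(\delta_h^k)^+$ and $\Lambda=\mathbb E\sum_{k,h}|y_h^k|$. Both are finite.

**Step 1: Reduction to $\Psi$.** The table $V^k$ is fixed before the transitions of episode $k$. Telescoping gives
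$$X_h^k(s_h^k)=\mathbb E\Big[\sum_{i\ge h}y_i^k\ \Big|\ \text{history up to }s_h^k\Big].\tag{5}$$
By Lemma B.1, $\mathbb E\sum_{k,h}y_h^k\ge-D$. Also $\operatorname{Regret}(K)=\mathbb E\sum_{k,h}\Delta_h^k$, and $|y|=2y^+-y\le2\delta^+-y$. Therefore
$$\operatorname{Regret}(K)\le\Psi+D,\qquad\Lambda\le2\Psi+D.\tag{6}$$

**Step 2: Variance of the value error.** Put $w_h^k=w_{x_h^k}(X_{h+1}^k)$. Equation (5) gives $\mathbb E\sum_{k,h}P_x|X_{h+1}^k|\le H\Lambda$. Since $|X|\le H$ and $X_{H+1}=0$, shifting the stage index gives
$$\mathbb E\sum_{k,h}\operatorname{Var}_{P_x}(X_{h+1}^k)\le\mathbb E\sum_{k,h}\big[X_h^k(s_h^k)^2-(P_xX_{h+1}^k)^2\big]\le2H\Lambda.$$
Consequently,
$$\lambda\,\mathbb E\sum_{k,h}w_h^k\le\Lambda/4\le\Psi/2+D/4.\tag{7}$$

**Step 3: One residual.** Suppose $x=x_h^k$ has been visited $n$ times before. When it is selected, $\mu_x=\hat T_{x,n}V_{h+1}^{k'}$. Here $k'=k$ for full planning or when $n=0$. Otherwise, $k'$ is the episode of the previous visit to $x$.

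Let $d_h^k=(V_h^k-V_h^{k+1})(s_h^k)\ge0$ for one backup, and let $d_h^k=0$ for full planning. The update rules, the greedy choice and (1) give, in both versions,
$$V_h^k(s_h^k)\le d_h^k+\mu_x+3\tau\|m_{x,n}\|^2+2\eta_k.$$
Put $e^\star_{x,n}=\sum_{i\le n}\big(R_{x,i}+V_{h+1}^\star(s'_{x,i})-T_xV_{h+1}^\star\big)$, and let $v_x^\star$ be the variance of one summand. Then
$$\mu_x-T_xV_{h+1}^k\le\frac{H+e_{x,n}^\star+e_{x,n}(X_{h+1}^{k'})}{n+1}+P_x(V_{h+1}^{k'}-V_{h+1}^k).$$
Because $\tau\ge H$, (F2) gives $e_{x,n}^\star\le nv_x^\star/\tau+\tau Z_x^\star$, where $Z^\star_x\ge0$ and $\mathbb EZ_x^\star\le1$. Apply Lemma B.2 to the sequence $(X_{h+1}^k)_k$, which is nonincreasing in the one-backup version. We obtain
$$\begin{aligned}(\delta_h^k)^+\le{}&d_h^k+P_x(V_{h+1}^{k'}-V_{h+1}^k)+3\tau\|m_{x,n}\|^2+2\eta_k+\frac{v_x^\star}{\tau}\\&+\frac{H+\tau Z_x^\star+Z_x/\lambda}{n+1}+\lambda w_h^{k'}\mathbf 1\{n\ge1\}.\end{aligned}$$
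Taking the positive part on the left is valid because every term on the right is nonnegative.

**Step 4: Summation.** Sum over $k$ and $h$, and take expectations.

- The first term telescopes at each stage and state, and the second at each row. Together they contribute at most $2H^2SA$.
- Each pair $(x,n)$ occurs at most once, and $\sum_{n<K}1/(n+1)\le L$. The third term thus contributes at most $3\tau HSAL$.
- The fourth term contributes at most $2KH^2/\tau$.
- The fifth contributes at most $KH^2/\tau$, by (F1) applied to $H-\sum_{i<h}R_i^k-V_h^\star(s_h^k)$.
- The sixth contributes at most $L(H^2SA+\tau HSA+12H^2\gamma)$.
- At each stage, $k\mapsto k'$ is injective on visits with $n\ge1$. The last term is therefore bounded by (7).

Solving for $\Psi$, using $H\le\tau$, and substituting in (6) yields
$$\operatorname{Regret}(K)\le\tfrac32D+14\tau HSAL+6KH^2/\tau+24H^2\gamma L.\tag{8}$$

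### B.4 Proof of Theorem 4.2

If $K<HSA$, the regret is at most $HK\le\sqrt{H^3SAK}$. Otherwise $\tau\ge H$, and Lemma B.1 gives $D\le33LKH^2/\tau$. Since $\tau HSA=KH^2/\tau=\sqrt{H^3SAK}$, the bound follows from (8). The computation was counted in Section 3. ∎

### B.5 Proof of Proposition 4.5

Only the estimate of (3) changes. For $M\in\{3,5\}$, the supermartingale $\|W_j\|^{2-M}$ gives
$$\mathbb P(\exists j\ge N:\|W_j\|\le r)\le C(r/\sqrt N)^{M-2}.$$

**(a)** For $M=3$, a union bound over $j\in[N,2N)$ also bounds the hitting probability in that block by $Cr^3/\sqrt N$. As $\min(r,r^3)\le r^{4/3}$, the expectation of (3) is at most
$$C\tau^{-2/3}N^{-5/6}\,\mathbb EU^{5/3}\le C'v^{5/6}\tau^{-2/3}.$$
Thus $\Phi=O(L\tau^{-2/3})$ for fixed $H$, and (8) gives the claim.

**(b)** For $M=5$, the expectation of (3) is at most $N^{-1}\mathbb E[U\min\{1,C(U/\tau)^{3/2}\}]$. We may assume $v>0$. Each block with $N>\tau^2/v$ contributes $O(\sqrt{v/N})$, for a total of $O(v/\tau)$.

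For the other blocks, the Doob and Rosenthal inequalities give $\mathbb EU^{5/2}\le C\big((Nv)^{5/4}+Nv\sqrt H\big)$. Their total is $O\big((v/\tau)(1+L\sqrt{H/\tau})\big)$, which is $O(v/\tau)$ because $\tau\ge HL^2$. As in Lemma B.1, $\Phi=O(H^2/\tau)$, and (8) gives the claim. ∎

## C Proof of Theorem 4.4

Constants depend only on $\sigma$, and $K$ is large. An arm has *age* $j$ after $j-1$ pulls. Its average perturbation is then $W_j/j$, which is a reverse martingale. Doob's inequality gives
$$\mathbb P\Big(\sup_{j\ge N}\|W_j/j\|^2> a\Big)\le\frac1{Na}.\tag{9}$$

### C.1 Part (a)

Let arm 1 be Bernoulli$(7/8)$, and let arm 2 always pay $3/4$. Put $\varepsilon^{-2}=1+16\tau+512\sigma^2\log K$. Consider three independent events.

1. The first reward of arm 1 is zero. This has probability $1/8$.
2. $\|m_{1,1}\|\le\varepsilon$. The Gaussian density decreases radially, so this has probability at least $\varepsilon^M\,\mathbb P(\|m_{1,1}\|\le1)\ge\varepsilon^M/2$.
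3. Arm 2 has $\|W_j/j\|^2\le10j^{-1/2}$ for all $j$. This has probability at least $1/2$, by (9) on dyadic blocks.

Condition on tapes satisfying all three. Suppose arm 1 has been pulled exactly once and arm 2 has age $j$. Then $\mu_1+2b_1\le5/8$ and $\mu_2\ge3/4$. So arm 1 is chosen only if $\sigma(m_1-m_2)^\top g\ge1/8$. Since $\|m_1-m_2\|^2\le4\max\{\varepsilon^2,10j^{-1/2}\}$, this has probability at most
$$p_j=\tfrac12\max\big\{K^{-1},e^{-\sqrt j/(5120\sigma^2)}\big\}.$$
Each $j$ arises in this situation at most once. Arm 1 therefore receives no second pull with probability at least $\prod_{j\le K}(1-p_j)\ge e^{-2\sum_{j\le K}p_j}\ge c$. In that case arm 2, whose gap is $1/8$, is pulled at least $K-1$ times. Hence $\operatorname{Regret}(K)\ge cK\varepsilon^M$. ∎

### C.2 Part (b)

If $\tau\le K^{1/4}$, part (a) gives regret at least $cK^{5/8}$. So assume $\tau>K^{1/4}$. The event that $\eta_k\le\tau^{-1/2}$ for all $k\le K$ has probability at least $1/2$ and is independent of the tapes. We work on this event. Put
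$$N=\lfloor K^{3/5}\rfloor\ \text{ if }M=3,\qquad N=\lfloor K/2\rfloor\ \text{ if }M\le2.$$

**Case 1: $\tau\le N$, and the best arm is abandoned.** Let $n=\lceil\tau^{2/3}\rceil$ and $\Delta=n^{-1/2}$, so that $\eta_k\le\Delta$. Let arm 1 be Bernoulli$(1/2)$, and let arm 2 always pay $1/2-\Delta$.

Let $j^*$ be the first $j\in[n,2n]$ at which arm 1 has $\|W_j\|\le1$, and let $p$ be the probability that such a $j$ exists. The expected number of such $j$ is at least $cn^{1-M/2}$. Given that one exists, the strong Markov property bounds the expected number by $1+C\sum_{i\le n}i^{-M/2}$. Thus
$$p\ge cn^{-1/2}\ \text{ if }M=3,\qquad p\ge c/\log n\ \text{ if }M\le2.$$
The rewards are independent of $j^*$. By the central limit theorem, $\mu_1<1/2-6\Delta$ at age $j^*$ with conditional probability at least $c$. At that age $b_1\le\tau/n^2\le\Delta$, so (1) gives
$$\tilde q_1\le\mu_1+4\Delta<1/2-2\Delta\le\tilde q_2.$$
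Arm 1 then never passes age $j^*\le2n\le K/2$, and the regret is at least $cK\Delta p$. This is at least $cK^{3/5}$ for $M=3$, and at least $cK^{2/3}/\log K$ for $M\le2$.

**Case 2: $\tau>N$, and a bad arm is overplayed.** Let arms 1 and 2 always pay $1$ and $0$, respectively. Put $u=3/\sqrt N$. By (9), with probability at least $5/9$, arm 1 has $\|m_1\|\le u/2$ at all ages $j\ge N$. Let $\mathcal E$ be the independent event that $\|m_2\|\ge u$ at all ages $j\le N$.

On both events, whenever arm 1 has age at least $N$ and arm 2 has age at most $N$, (1) gives
$$\tilde q_2-\tilde q_1\ge\tau u^2/4-1-2\eta_k>0.$$
Since $K\ge2N$, arm 2 is pulled at least $N$ times. So $\operatorname{Regret}(K)\ge cN\,\mathbb P(\mathcal E)$.

It remains to bound $\mathbb P(\mathcal E)$. Comparing covariances shows that $(\sqrt M\,W_j/j)_j$ has the law of $(B(1/j))_j$, where $B$ is standard Brownian motion in $\mathbb R^M$. Put $r=\sqrt M\,u$. With probability at least $c$, the first coordinate satisfies $B_1(1/N)\ge2r$. Condition on this event.

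If $M=3$, the motion then avoids the ball of radius $r$ forever with probability at least $1/2$. The regret is thus at least $cN$, which has order $K^{3/5}$.

If $M\le2$, let $j_0=\lfloor(4r)^{-2/3}\rfloor$. By the reflection principle, $B_1$ stays above $r$ on $[1/N,1/j_0]$ with probability at least $cr\sqrt{j_0}\ge c'N^{-1/3}$. Given the path up to time $1/j_0$, the probability that $|B_1(1/j)|<r$ for some $j<j_0$ is at most
$$\sum_{j<j_0}\frac{r}{\sqrt{1/j-1/j_0}}\le\sum_{j<j_0}\frac{rj_0}{\sqrt{j_0-j}}\le2rj_0^{3/2}\le\frac12.$$
Hence $\mathbb P(\mathcal E)\ge cN^{-1/3}$, and the regret is at least $cK^{2/3}$. ∎
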